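# Minimax High-Probability Regret Bounds for Online Prediction of Stochastic Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner predicts $T$ outcomes of a stochastic sequence with unknown law $P$, using a model $Q$ with Kullback–Leibler divergence $D=D(P\|Q)$. Frey, Manton and Zhu (2026) bound the average regret, with probability $1-\delta$, by a quantity with leading term $\sqrt{D/(T\delta)}$. They ask which assumptions would permit a logarithmic dependence on $\delta$. We show that it suffices for $P$ to forget its past, and that nothing need be assumed about $Q$. If $P$ forgets in a strong sense within $\tau$ steps, the minimax regret is, up to universal constants and truncation at $1$,
$$\sqrt{\frac{D+\log(1/\delta)}{T}}+\frac{\tau}{T}\log\Big(1+\sqrt{\frac{D}{\tau\delta}}\Big).$$
Every process qualifies with $\tau=T$, which recovers the earlier rate. A single deterministic learner attains the bound without knowing $D$, $\tau$ or $\delta$. The same learner has logarithmic dependence on $\delta$ for all uniformly ergodic Markov chains and for processes with polynomially decaying memory and mixing coefficients.

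## 1 Introduction

A basic principle of online learning and information theory is that a model which compresses a sequence well also supports good decisions about it. Suppose that $Z_1,\dots,Z_T$ has law $P$ and that the learner acts as though the law were $Q$. For any bounded loss, its expected average regret against a learner who knows $P$ is $O(\sqrt{D/T})$, where $D=D(P\|Q)$ (Merhav and Feder, 1998). Since $D$ is the excess expected log loss of $Q$, it is the quantity that universal coding and likelihood-based training aim to control.

Frey, Manton and Zhu (2026), abbreviated FMZ below, proved a version of this statement that holds with probability $1-\delta$, at the price of a factor $\delta^{-1/2}$. They showed that the exponent cannot be lowered in general. They also posed the problem of finding assumptions under which a bound of the same kind scales logarithmically in $\delta$ (FMZ, Section 8).

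This paper solves that problem and determines the optimal dependence on $\delta$. Its contributions are as follows.

- We transform an arbitrary model $Q$ into a new model $\widetilde Q$. Predicting with $\widetilde Q$ retains both bounds of FMZ's Theorem 4 up to constants. When $P$ forgets its past, the factor $\delta^{-1/2}$ is replaced by additive logarithmic terms (Theorem 3).
- We prove a matching lower bound against all learners, including randomized ones. It holds for every horizon, divergence, forgetting time and $\delta\le1/16$ (Theorem 4).
- We show that the transformation is needed. Predicting with $Q$ itself can incur the factor $\delta^{-1/2}$ even if $P$ is i.i.d. (Proposition 1).

Section 2 discusses earlier work and Section 3 gives an informal comparison of results. Section 4 contains the definitions, Section 5 the construction and the main results, and Section 6 the consequences for universal prediction. Section 7 lists limitations. The proofs are in the appendices.

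## 2 Related works

**Prediction of stochastic sequences.** The closest work is FMZ, whose setting we adopt. Bounds in expectation are due to Merhav and Feder (1998) and Hutter (2003).

For a countable Bayesian mixture that gives $P$ weight $w_P$, the cumulative squared Hellinger error is at most $\log(1/w_P)+2\log(1/\delta)$ with probability $1-\delta$ (Hutter and Muchnik, 2007; see Lattimore et al., 2013, Theorem 2). A logarithmic regret bound for that case therefore follows from existing results. The argument relies on the pointwise domination $Q\ge w_PP$. We assume only that $\log(dP/dQ)$ is small on average.

**Prediction from compression and simulation.** Han et al. (2021, 2024) apply a probability assignment to shifted windows of the data. This bounds the expected next-symbol risk for Markov and hidden Markov processes in terms of redundancy. Voitovych et al. (2026) use a simulator that is close to the data process in Kullback–Leibler divergence to learn VC classes. Our question concerns the quantiles of the regret against the Bayes-optimal policy.

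**Prediction with expert advice.** Our weight update is the Prod rule of Cesa-Bianchi et al. (2007), with a prior on learning rates as in Koolen and van Erven (2015). It is driven by the total variation tests of Baraud (2021a), which descend from Scheffé tests (Devroye and Lugosi, 2001). Baraud (2021b) combines these tests with a prior for independent data. Lemma 3 below assembles these existing tools.

**Decoupling.** Independent copies and blocking are classical devices (de la Peña and Giné, 1999; Yu, 1994). So is the stopping argument of Hoffmann-Jørgensen (1974) used in Appendix B. The step that we believe to be new is to let an independent copy of the whole sequence index the experts, with $Q$ itself as the prior.

## 3 The universal and the mismatched prediction problems

In *mismatched prediction*, the learner is given a model $Q$, and its average regret $\Delta$ is bounded in terms of the discrepancy between $P$ and $Q$. In *universal prediction*, it is given a class containing $P$. The second problem reduces to the first by choosing a $Q$ close to all members of the class.

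For losses in $[0,1]$, the earlier result and one consequence of ours read as follows.

**Theorem 1** (FMZ, Theorem 4, informal). *For every $Q$, there is a strategy such that for every $P$ and $\delta$, with probability at least $1-\delta$,*
$$\Delta\le O\Big(\sqrt{\big(D/\delta+\log(e/\delta)\big)/T}\Big).$$

**Theorem 2** (informal). *For every $Q$, there is a strategy that satisfies the bound of Theorem 1 and has the following further property. For every Markov chain $P$ whose order and mixing time are at most $\tau$, and every $\delta$, with probability at least $1-\delta$,*
$$\Delta\le O\Big(\sqrt{\big(D+\log(e/\delta)\big)/T}+\tau\log(e/\delta)/T\Big).$$

Theorem 2 follows from Theorem 3(a) and Remark 1. Its constant is universal, the state space may be infinite, and the chain may be time-inhomogeneous. The mixing time does not multiply $D$.

## 4 Notations and technical statement of the problem

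Let $\mathcal Z$ be a standard Borel space and let $P,Q$ be probability measures on $\mathcal Z^T$. Write $Z_{s:t}=(Z_s,\dots,Z_t)$, dropping any indices outside $[T]=\{1,\dots,T\}$. Fix kernels $p_t$ and $q_t$ for the law of $Z_t$ given $Z_{1:t-1}$ under $P$ and $Q$. Unless stated otherwise, $Z\sim P$ and kernels are evaluated at the observed past.

Logarithms are natural, $a(f)=\int f\,da$, and $\|a-a'\|=\sup_A|a(A)-a'(A)|$. Put
$$D=D(P\|Q),\qquad \lambda=\log(e/\delta),\qquad \hat V_T(Q)=\frac1T\sum_{t=1}^T\|p_t-q_t\|.$$
The symbols $C$ and $c$ denote positive universal constants. The relations $\lesssim$ and $\gtrsim$ hide only such constants.

**Problem 1.** Let $\ell:\mathcal B\times\mathcal Z\to[0,L]$ be a measurable loss. In round $t$, the learner has seen $Z_{1:t-1}$ and selects $B_t\in\mathcal B$. Its average regret is
$$\Delta=\frac1T\sum_{t=1}^T\big(\ell(B_t,Z_t)-\ell(B_t^*,Z_t)\big),\qquad B_t^*\in\arg\min_b p_t(\ell(b,\cdot)).$$

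The *plug-in policy for $Q$* selects $B_t\in\arg\min_bq_t(\ell(b,\cdot))$. As in FMZ, we assume that measurable minimizers exist for the distributions considered. This is automatic for finite $\mathcal B$.

**Definition 1.** Let $\tau\in[T]$ and $\varepsilon\ge0$. We call $P$ *$(\tau,\varepsilon)$-forgetful* if it satisfies two conditions.

- **(F1)** For each $t$, some kernel $\bar p_t$ depending only on $Z_{t-\tau:t-1}$ satisfies $\|p_t-\bar p_t\|\le\varepsilon$ almost surely.
- **(F2)** For all integers $s,k\ge1$, almost surely,
$$\|P(Z_{s+k\tau:T}\in\cdot\mid Z_{1:s})-P(Z_{s+k\tau:T}\in\cdot)\|\le2^{-k}+\varepsilon.$$

We call $P$ *strongly $\tau$-forgetful* if it satisfies (F1) with $\varepsilon=0$ and the following condition.

- **(F3)** For all integers $s,k\ge1$, almost surely,
$$P(Z_{s+k\tau:T}\in\cdot\mid Z_{1:s})\ge(1-2^{-k})\,P(Z_{s+k\tau:T}\in\cdot).$$

Condition (F3) implies (F2) with $\varepsilon=0$.

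**Remark 1.** The definition covers the following cases.

1. Every $P$ is strongly $T$-forgetful.
2. Every product measure is strongly $1$-forgetful.
3. A stationary first-order chain with kernel $K$ and marginal $\pi$ is strongly $\tau$-forgetful if $K^\tau(z,\cdot)\ge\pi/2$ for all $z$. Indeed, this implies $K^{k\tau}(z,\cdot)\ge(1-2^{-k})\pi$. The least such $\tau$ is the separation time.
4. A chain of order $r\le\tau$ is $(\tau,0)$-forgetful if every $\tau$-step kernel of the chain of $r$-tuples contracts total variation by a factor $1/2$. For a homogeneous chain, this holds once $\tau$ is at least the usual mixing time $t_{\rm mix}(1/4)$ of the chain of $r$-tuples.

## 5 Results for the mismatched prediction problem

We use the following result to pass from forecasts to regret.

**Lemma 1** (FMZ, Lemma 2). *For any distribution $Q$ and $\delta\in(0,1)$, the plug-in policy for $Q$ satisfies, with probability at least $1-\delta$,*
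$$\Delta\le2L\hat V_T(Q)+2\sqrt2\,L\sqrt{\log(1/\delta)/T}.$$

Our first observation is that even the strongest independence assumption does not repair the plug-in policy.

**Proposition 1.** *Let $d>0$, $\delta\in(0,1/16]$ and $T\ge2\log_2(1/\delta)$. There are an i.i.d. distribution $P$ on $\{-1,1\}^T$ and a distribution $Q$ with $D\le d$ such that, under classification loss, the plug-in policy for $Q$ satisfies*
$$P\Big(\Delta\ge\tfrac1{16}\min\big\{1,\sqrt{d/(T\delta)}\big\}\Big)>\delta.$$

The proof is in Appendix A. In the example, one unlikely initial segment misleads $Q$ for the rest of the sequence.

To see a remedy, suppose that $P$ is a product measure and that $y\sim P$ is an independent *ghost* trajectory. Feeding $y_{1:t-1}$ to $q_t$ gives the same expected error as feeding it $Z_{1:t-1}$. After averaging over $y$, this error is no longer random. The learner cannot sample from $P$, but it can treat each $y$ as an expert with prior $Q$. Competing with the $P$-average of these experts costs $O(\sqrt{D/T})$, which is the order of the expected regret bound. For dependent data, we join the distant past of the ghost to the recent past of the real sequence.

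**Ghost forecasts.** Fix a block length $m\in[T]$ and let $n=\lceil T/m\rceil$. For $i\in[n]$, define
$$I_i=\{(i-1)m+1,\dots,im\}\cap[T],\qquad Y_i=Z_{(i-2)m+1:im},\qquad W_t=Z_{(i-2)m+1:t-1}\quad(t\in I_i).$$
For $k\ge1$, let $s_{i,k}=(i-2-k)m$ and $c_k=\frac12(\frac23)^k$, so that $\sum_kc_k=1$. For $y\in\mathcal Z^T$, put
$$Q^y_{i,k}=Q(Y_i\in\cdot\mid Z_{1:s_{i,k}}=y_{1:s_{i,k}}),\qquad Q_i^y=\sum_{k\ge1}c_kQ^y_{i,k}.\tag{1}$$
These conditional laws are obtained by iterating the kernels of $Q$. There is no conditioning if $s_{i,k}\le0$.

Let $q_t^{m,y}$ be a regular conditional law of $Z_t$ given $(y,W_t)$ under the joint law $Q(dy)Q_i^y$ of $(y,Y_i)$. It is evaluated at the observed window $W_t$. For $m=T$, we take the version $q_t^{T,y}=q_t$.

For a distribution $R$ of the ghost, define the averaged cumulative error
$$G_m(R)=\int\sum_{t=1}^T\|p_t-q_t^{m,y}\|\,R(dy).$$
The main technical result is that $G_m(P)$ is small with high probability.

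**Lemma 2.** *Let $\tau\le m\le T$, $D<\infty$ and $\delta\in(0,1)$. If $P$ is $(\tau,\varepsilon)$-forgetful, then with probability at least $1-\delta$,*
$$G_m(P)\le69\sqrt{TD}+7m\log(2/\delta)+32\varepsilon T.\tag{2}$$
*If $P$ is strongly $\tau$-forgetful, then with probability at least $1-\delta$,*
$$G_m(P)\le92\sqrt{TD}+144\,m\log\Big(1+\sqrt{D/(m\delta)}\Big).\tag{3}$$

The proof is in Appendix B.

**Aggregation.** For integers $j,l\ge0$, let
$$m_j=\lceil2^{-j}T\rceil,\qquad \eta_l=\min\{1/2,\,2^l/\sqrt T\},\qquad\kappa_j=\min\big\{j,\ |j-\lfloor\log_2\sqrt T\rfloor|\big\}.$$
An expert is a triple $\omega=(j,l,y)$, with forecast $q_t^\omega=q_t^{m_j,y}$ and learning rate $\eta_\omega=\eta_l$. Under the prior $w$, the three coordinates are independent. The probability of $j$ is proportional to $2^{-\kappa_j}$, that of $l$ is $2^{-l-1}$, and $y\sim Q$. Note that $\sum_j2^{-\kappa_j}\le5$.

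For probability measures $a,a'$ on $\mathcal Z$, Baraud's test is
$$f_{a,a'}=h_{a,a'}-\tfrac12(a+a')(h_{a,a'}),\qquad h_{a,a'}=\tfrac12\operatorname{sign}\Big(\frac{da}{d(a+a')}-\frac{da'}{d(a+a')}\Big).$$
We use one version of $da/d(a+a')$ that is jointly measurable in $(a,a',z)$, which exists on standard Borel spaces. The second derivative is obtained from it by swapping the arguments. Then $f_{a',a}=-f_{a,a'}$ everywhere.

Starting from $M_0\equiv1$, define probability measures $\nu_t$ and forecasts $\tilde q_t$ by
$$\begin{aligned}
\nu_t(d\omega)&\propto\eta_\omega M_{t-1}(\omega)\,w(d\omega),&\tilde q_t&=\int q_t^\omega\,\nu_t(d\omega),\\
g_t(\omega)&=\int f_{q_t^\omega,q_t^{\omega'}}(Z_t)\,\nu_t(d\omega'),\qquad&M_t(\omega)&=M_{t-1}(\omega)\big(1+\eta_\omega g_t(\omega)\big).
\end{aligned}\tag{4}$$
Since $|g_t|\le1$, the weights remain positive. Let $\widetilde Q$ be the distribution on $\mathcal Z^T$ with kernels $\tilde q_t$. It is determined by $Q$ alone and does not depend on the loss.

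**Lemma 3.** *Fix any $P$, any $j\ge0$, any distribution $R$ on $\mathcal Z^T$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
$$T\hat V_T(\widetilde Q)\le3G_{m_j}(R)+8\sqrt{T\big(D(R\|Q)+\kappa_j+3\big)}+\sqrt{2T\log(1/\delta)}.$$

The proof is in Appendix C. To state the main theorem, define
$$\Psi(T,D,\tau,\delta)=\min\Big\{1,\ \sqrt{\frac{D+\lambda}{T}}+\frac\tau T\log\Big(1+\sqrt{\frac D{\tau\delta}}\Big)\Big\}.$$

**Theorem 3.** *Let $Q$ be any distribution on $\mathcal Z^T$, and let the learner in Problem 1 use the plug-in policy for $\widetilde Q$. For every $P$ and $\delta\in(0,1)$, each of the following bounds holds with probability at least $1-\delta$.*

*(a) If $P$ is $(\tau,\varepsilon)$-forgetful, then*
$$\Delta\le CL\Big(\sqrt{\frac{D+\lambda}T}+\frac{\tau\lambda}T+\varepsilon\Big).$$

*(b) If $P$ is strongly $\tau$-forgetful, then $\Delta\le CL\,\Psi(T,D,\tau,\delta)$.*

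*(c) For arbitrary $P$, we have $\Delta\le6L\hat V_T(Q)+CL\sqrt{\lambda/T}$.*

The proof is in Appendix D. To compare with Theorem 1, observe that
$$\frac\tau T\log\Big(1+\sqrt{\frac D{\tau\delta}}\Big)\le\sqrt{\frac\tau T}\cdot\sqrt{\frac D{T\delta}}.$$
Every $P$ is strongly $T$-forgetful, so (b) contains the divergence bound of FMZ up to a constant. For smaller $\tau$, their $\delta^{-1/2}$ term shrinks by at least the factor $\sqrt{\tau/T}$. It grows only logarithmically once $\delta<D/\tau$. Part (c) and Markov's inequality likewise recover their other bound, whose leading term is of order $L\,\mathbb E\hat V_T(Q)/\delta$.

The impossibility theorem of FMZ concerns the exponent of $\delta$ for the plug-in policy. The next result applies to all learners and matches (b) in all four parameters.

**Theorem 4.** *Let $\mathcal Z=\{-1,0,1\}$, $\mathcal B=\{-1,1\}$ and $\ell(b,z)=\mathbf 1\{b\ne z\}$. For all integers $1\le\tau\le T$, all $d>0$ and all $\delta\in(0,1/16]$, there is a distribution $Q$ with the following property. For every learner, possibly randomized and knowing $Q,\tau,d,\delta$, some strongly $\tau$-forgetful first-order Markov chain $P$ satisfies $D(P\|Q)\le d$ and*
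$$\Pr\big(\Delta\ge c\,\Psi(T,d,\tau,\delta)\big)>\delta.$$

The proof, in Appendix E, hides an unlearnable bias in a rarely visited set of states. Theorems 3(b) and 4 together show that $\Psi$ is the minimax $(1-\delta)$-quantile of the regret, up to constants. They also show that (a) with $\varepsilon=0$ is optimal whenever $\tau\le\sqrt{T/\lambda}$ or $D\ge\tau\sqrt\delta$. In these regimes, its right-hand side, truncated at $L$, has the order of $L\Psi$.

**Remark 2.** Neither half of Definition 1 suffices alone. Theorem 4 with $\tau=T$ forces the factor $\delta^{-1/2}$ on first-order Markov chains. Appendix F forces it on processes that satisfy (F3) with $\tau=2$.

## 6 Applying the results to universal prediction

A logarithmic dependence on $\delta$ requires neither finite memory nor exponential mixing.

**Corollary 1.** *Let $A\ge1$, and suppose that $P$ is $(k,A/k)$-forgetful for every $k\in[T]$. With probability at least $1-\delta$, the learner of Theorem 3 satisfies*
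$$\Delta\le CL\sqrt{(D+A\lambda)/T}.$$

*Proof.* Since $\Delta\le L$, we may assume $A\lambda\le T$. Then $1\le\sqrt{AT/\lambda}\le T$. Apply Theorem 3(a) with $\tau=\lceil\sqrt{AT/\lambda}\rceil$ and $\varepsilon=A/\tau$. ∎

The hypothesis holds if both the $\varphi$-mixing coefficient at lag $k$ and the error of truncating the memory to $k$ symbols are at most $A/k$.

Now suppose that $P$ belongs to a known class with redundancy at most $\mathrm{Red}_T\ge1$. This means that some $Q$ has $D(P\|Q)\le\mathrm{Red}_T$ throughout the class. For smooth parametric i.i.d. families and finite-alphabet Markov families, Bayesian mixtures give $D=O(\log T)$ under the conditions of Clarke and Barron (1990) and Atteson (1999). Table 1 lists the resulting rates.

| Setting | FMZ | This paper |
|---|---|---|
| Smooth parametric i.i.d. family | $\sqrt{\log T/(T\delta)}$ | $\sqrt{\log(T/\delta)/T}$ |
| Finite-alphabet Markov chain with positive transition probabilities | $\sqrt{\log T/(T\delta)}$ | $\sqrt{\log(T/\delta)/T}$ |
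| Any class of product measures | $\sqrt{\mathrm{Red}_T/(T\delta)}$ | $\sqrt{(\mathrm{Red}_T+\lambda)/T}$ |
| Any class of $(\tau,0)$-forgetful processes | $\sqrt{\mathrm{Red}_T/(T\delta)}$ | $\sqrt{(\mathrm{Red}_T+\lambda)/T}+\tau\lambda/T$ |
| Any class as in Corollary 1 | $\sqrt{\mathrm{Red}_T/(T\delta)}$ | $\sqrt{(\mathrm{Red}_T+A\lambda)/T}$ |

*Table 1: Order of the regret bound at confidence $1-\delta$. In the first two rows, the constants depend on the family and on $P$.*

The first two rows are included for comparison with FMZ. Such families can also be handled by methods tailored to them. The last three rows need no parametrization, covering numbers or bounds on likelihood ratios.

## 7 Limitations and future research directions

The construction uses the horizon $T$ and integrates over ghost trajectories. We make no claim of computational efficiency, and the constants have not been optimized. We also assume a standard Borel alphabet, whereas FMZ assume only that the one-step kernels exist.

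The exact rate is established under (F3). Under the weaker condition (F2), the upper and lower bounds can differ when both $\tau>\sqrt{T/\lambda}$ and $D<\tau\sqrt\delta$. Whether $\Psi$ remains attainable in that regime is open.

## Appendix A: Proof of Proposition 1

Greenberg and Mohri (2014) prove that $X\sim\mathrm{Bin}(N,p)$ satisfies $\Pr(X\ge Np)>1/4$ if $p>1/N$. Hence i.i.d. signs $\zeta_t$ with mean $\beta\in(0,1]$ satisfy
$$\Pr\Big(\sum_{t=1}^N\zeta_t\ge N\beta\Big)>\frac14\qquad(N\ge1).\tag{5}$$
The cases $N=1$ and $\beta=1$ are immediate.

Let $P$ be the law of i.i.d. signs with mean $\beta=\min\{\frac12,\frac18\sqrt{d/(T\delta)}\}$. Put $a=(1-\beta)/2\in[\frac14,\frac12)$, and let $k$ be the largest integer with $a^k\ge4\delta$. Then $1\le k\le T/2$ and $a^k<16\delta$.

Let $E=\{Z_1=\dots=Z_k=-1\}$. Define $Q$ to agree with $P$, except that on $E$ the remaining signs are i.i.d. with mean $-\beta$. Then
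$$D=a^k(T-k)\,\beta\log\frac{1+\beta}{1-\beta}\le64\,\delta T\beta^2\le d.$$
On $E$, the plug-in policy predicts $-1$ after round $k$, so $T\Delta=\sum_{t>k}Z_t$. By (5), $P(\Delta\ge\beta/2)>a^k/4\ge\delta$. ∎

## Appendix B: Proof of Lemma 2

Define $P^y_{i,k}$ and $P_i^y$ as in (1), with $P$ in place of $Q$. Let $\pi_i$ be the law of $Y_i$ under $P$. We compare three laws of the pair $(y,Y_i)$:
$$J_{i,k}=P(dy)P^y_{i,k},\qquad J_i=\sum_kc_kJ_{i,k},\qquad\Pi_i=P\otimes\pi_i.$$
The divergence controls the error under $J_i$, while $G_m(P)$ involves $\Pi_i$. Throughout, we use $mn\le2T$.

**Computation of the divergence terms.** Let $D_s$ be the divergence between the laws of $Z_{1:s}$ under $P$ and $Q$. It is nondecreasing in $s$, equals $0$ for $s\le0$, and equals $D$ for $s\ge T$. Apply the chain rule to $(Z_{1:s_{i,k}},Y_i)$, and then data processing. This gives
$$\int D(P^y_{i,k}\|Q^y_{i,k})\,P(dy)\le D_{im}-D_{(i-2-k)m}.$$
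The sum of the right-hand sides over $i$ is at most $(k+2)D$. Since divergence is jointly convex and $\sum_kc_k(k+2)=5$,
$$\sum_{i=1}^n\int D(P_i^y\|Q_i^y)\,P(dy)\le5D.\tag{6}$$

For $t\in I_i$, let $p_t^{m,y}$ be the conditional law of $Z_t$ given $(y,W_t)$ under $J_i$. We claim that
$$\|p_t^{m,y}-\bar p_t\|\le\varepsilon\qquad J_i\text{-almost surely}.\tag{7}$$
To realize $J_i$, draw $y\sim P$ and $k\sim(c_k)$ independently. Construct a path by copying $y$ up to time $s_{i,k}$ and continuing with the kernels of $P$. This path has law $P$. Given $y$, $k$ and the past of the path, its $t$-th symbol has law $p_t$. By (F1), this law is almost surely within $\varepsilon$ of $\bar p_t$. Since $m\ge\tau$, the kernel $\bar p_t$ is a function of $W_t$. Averaging conditionally on $(y,W_t)$ proves (7).

Define the $[0,1]$-valued quantities
$$F_i(y,Y_i)=\frac1m\sum_{t\in I_i}\big(\|\bar p_t-q_t^{m,y}\|-\varepsilon\big)_+,\qquad\xi_i=\int F_i(y,Y_i)\,P(dy).$$
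Write $S_i=\xi_1+\dots+\xi_i$ and $S=S_n$. By (F1), almost surely,
$$G_m(P)\le2\varepsilon T+mS.\tag{8}$$
By (7) and Cauchy–Schwarz, $F_i^2\le\frac1m\sum_{t\in I_i}\|p_t^{m,y}-q_t^{m,y}\|^2$ holds $J_i$-almost surely. Pinsker's inequality, the chain rule and (6) now give
$$\sum_iJ_i(F_i^2)\le\frac{5D}{2m}.\tag{9}$$

**Passing to an independent ghost.** Fix $i$. By (F2), $\|J_{i,k}-\Pi_i\|\le2^{-k}+\varepsilon$. Moreover, $J_{i,k}=\Pi_i$ as soon as $s_{i,k}\le0$.

Let $r_k$ be the density of the part of $J_{i,k}$ that is absolutely continuous with respect to $\Pi_i$. Put
$$\bar r=\sum_kc_kr_k,\qquad K=\min\{k\ge1:r_k\ge1/2\}.$$
Then $\bar r\,\Pi_i\le J_i$, and $K$ is finite $\Pi_i$-almost surely.

Remove from $\{r_k<1/2\}$ a $\Pi_i$-null set carrying the singular part of $J_{i,k}$. The remaining set has $J_{i,k}$-measure at most half its $\Pi_i$-measure. Therefore
$$\Pi_i(K>k)\le2(2^{-k}+\varepsilon),$$
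which also holds trivially for $k=0$.

Let $k_0=\inf\{k\ge0:2^{-k}\le\varepsilon\}$, with $k_0=\infty$ if $\varepsilon=0$. Then $\Pi_i(K>k_0)\le4\varepsilon$, and $\Pi_i(K=k)\le8\cdot2^{-k}$ for $1\le k\le k_0$. On $\{K=k\}$ we have $1/\bar r\le2/c_k=4(3/2)^k$. It follows that
$$\int_{K\le k_0}\frac{d\Pi_i}{\bar r}\le32\sum_{k\ge1}(3/4)^k=96.$$
Applying Cauchy–Schwarz on $\{K\le k_0\}$ yields
$$\mathbb E\xi_i=\Pi_i(F_i)\le4\varepsilon+10\sqrt{J_i(F_i^2)}.$$
Put $\mu_i=\mathbb E\xi_i+\varepsilon$ and $\mu=\sum_i\mu_i$. By (9) and Cauchy–Schwarz over $i$,
$$m\mu\le10\varepsilon T+10\sqrt{5TD}\le10\varepsilon T+23\sqrt{TD}.\tag{10}$$

**An exponential tail.** Let $\mathcal F_i=\sigma(Z_{1:im})$ and $\alpha_u=\min\{1,2^{2-u}\}$, so that $\sum_{u\ge1}\alpha_u=3$. The variable $\xi_j$ is a function of $Y_j$. For $0\le i<j$, we have
$$\mathbb E[\xi_j\mid\mathcal F_i]\le\mu_j+\alpha_{j-i}.$$
This is trivial if $i=0$ or $j-i\le2$. Otherwise it follows from (F2) with $s=im$ and $k=j-i-2$.

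Define
$$U_i=\operatorname{ess\,sup}\ \mathbb E\Big[\prod_{j>i}(1+\xi_j/6)\Bigm|\mathcal F_i\Big],\qquad\Gamma_i=\prod_{j>i}(1+\mu_j/3).$$
We show $U_i\le2\Gamma_i$ by backward induction, starting from $U_n=\Gamma_n=1$. The identity
$$\prod_{j>i}(1+x_j)=1+\sum_{j>i}x_j\prod_{j'>j}(1+x_{j'})$$
and the tower property give
$$U_i\le1+\frac16\sum_{j>i}(\mu_j+\alpha_{j-i})U_j\le\Big(1+\sum_{j>i}\frac{\mu_j}3\Gamma_j\Big)+\frac{\Gamma_i}3\sum_{u\ge1}\alpha_u=2\Gamma_i.$$
Now $\Gamma_i\le e^{\mu/3}$, and $e^{x/7}\le1+x/6$ on $[0,1]$. By Markov's inequality, for $x\ge0$ and $0\le i\le n$,
$$P(S-S_i>3\mu+7x\mid\mathcal F_i)\le2e^{-x}.\tag{11}$$
Take $i=0$ and $x=\log(2/\delta)$. Together with (8) and (10), this proves (2).

**The refined tail.** Assume now that $P$ is strongly $\tau$-forgetful. Then we may take $\varepsilon=0$, so $\mu=\mathbb ES$. Condition (F3) gives $J_i\ge\Pi_i/2$. By Jensen's inequality and (9),
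$$\sum_i\mathbb E\xi_i^2\le\sum_i\Pi_i(F_i^2)\le5D/m.$$
For $i<j$, (F3) also shows that the law of $(Y_i,Y_j)$ has the form $(1-\alpha_{j-i})\,\pi_i\otimes\pi_j+\alpha_{j-i}\gamma$. Here $\gamma$ is a probability measure with marginals $\pi_i$ and $\pi_j$. Hence
$$\operatorname{Cov}(\xi_i,\xi_j)\le\alpha_{j-i}\,\frac{\mathbb E\xi_i^2+\mathbb E\xi_j^2}2,\qquad\text{and so}\qquad\operatorname{Var}S\le7\sum_i\mathbb E\xi_i^2\le v:=\frac{35D}m.$$

Put $\Lambda=\log(1+\sqrt{v/\delta})$. If $v\le\delta$, Chebyshev's inequality gives $S\le\mu+\sqrt{v/\delta}\le\mu+2\Lambda$ with probability at least $1-\delta$.

If $v>\delta$, let $\iota$ be the first index with $S_\iota>\mu+1$. By Chebyshev's inequality, such an index exists with probability at most $v$. When it exists, $S_\iota\le\mu+2$. Applying (11) on each event $\{\iota=i\}\in\mathcal F_i$ gives
$$P(S>4\mu+2+7x)\le2ve^{-x}.$$
Choose $x=\log(2v/\delta)$. Since $\Lambda\ge\log2$, we have $2+7x\le2+7\log2+14\Lambda\le24\Lambda$.

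In both cases, $S\le4\mu+24\Lambda$ with probability at least $1-\delta$. Finally, $\Lambda\le6\log(1+\sqrt{D/(m\delta)})$. Substituting into (8) and using (10) proves (3). ∎

## Appendix C: Proof of Lemma 3

**The tests.** The function $h=h_{a,a'}$ takes values in $[-\frac12,\frac12]$ and satisfies $(a-a')(h)=\|a-a'\|$. For any probability measure $p$, it follows that
$$p(f_{a,a'})=(p-a)(h)+\tfrac12\|a-a'\|\ge\tfrac12\|p-a'\|-\tfrac32\|p-a\|.$$
Take $p=p_t$, $a=q_t^\omega$ and $a'=q_t^{\omega'}$, and integrate over $\omega'\sim\nu_t$. By convexity of the norm,
$$\mathbb E[g_t(\omega)\mid Z_{1:t-1}]\ge\tfrac12\|p_t-\tilde q_t\|-\tfrac32\|p_t-q_t^\omega\|.\tag{12}$$

**The weights.** Antisymmetry of the tests gives $\nu_t(g_t)=0$. By (4), $w(M_t)=w(M_{t-1})$, and hence $w(M_T)=1$ on every path.

Put $H=D(R\|Q)+\kappa_j+3$. If $H>T/4$, the lemma follows from $\hat V_T(\widetilde Q)\le1$. Otherwise, let $l=\lfloor\log_2\sqrt H\rfloor$ and $\eta=\eta_l$. Then
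$$\tfrac12\sqrt{H/T}\le\eta\le\sqrt{H/T}.$$
Let $\rho$ be the law of $(j,l,y)$ with $j,l$ fixed and $y\sim R$. We have
$$D(\rho\|w)\le D(R\|Q)+(\kappa_j+l)\log2+\log10\le3H/2.$$
The Donsker–Varadhan inequality gives $\rho(\log M_T)\le D(\rho\|w)+\log w(M_T)\le3H/2$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$, we obtain on every path
$$\sum_t\rho(g_t)\le\frac{3H}{2\eta}+\eta T\le4\sqrt{TH}.\tag{13}$$

**Concentration.** Given $Z_{1:t-1}$, the variable $\rho(g_t)$ lies in a known interval of length $1$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\sum_t\mathbb E[\rho(g_t)\mid Z_{1:t-1}]\le\sum_t\rho(g_t)+\sqrt{T\log(1/\delta)/2}.$$
By (12), the left-hand side is at least $\frac12T\hat V_T(\widetilde Q)-\frac32G_{m_j}(R)$. Substituting (13) proves the lemma. ∎

## Appendix D: Proof of Theorem 3

For (c), apply Lemma 3 with $j=0$ and $R=Q$, noting that $G_T(Q)=T\hat V_T(Q)$. Then apply Lemma 1 to $\widetilde Q$. Use failure probability $\delta/2$ in each lemma.

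For (a) and (b), we may assume $D<\infty$. Given a real number $\tau'\in[\tau,T]$, put $j=\lfloor\log_2(T/\tau')\rfloor$ and $m=m_j$. Then $\tau'\le m\le\min\{3\tau',T\}$.

Apply Lemma 1 to $\widetilde Q$, Lemma 3 with $R=P$, and Lemma 2, each with failure probability $\delta/3$. Replacing $\delta$ by $\delta/3$ affects only the constants below. With probability at least $1-\delta$,
$$T\Delta\lesssim L\Big(G_m(P)+\sqrt{T(D+\lambda)}+\sqrt{T\kappa_j}\Big),\tag{14}$$
and $G_m(P)$ obeys (2) or (3) up to a constant factor. It remains to choose $\tau'$.

**Part (a).** Take $\tau'=\max\{\tau,\sqrt{T/\lambda}\}$. Then $m\lambda\le3\tau\lambda+3\sqrt{T\lambda}$, and
$$\kappa_j\le1+\big|\log_2(\tau'/\sqrt T)\big|.$$
If $\tau'\le\sqrt T$, the last term is at most $\frac12\log_2\lambda\le\lambda$. Otherwise $\tau'=\tau$, and the term is at most $\tau^2/T$. In either case, $\sqrt{T\kappa_j}\le\sqrt{2T\lambda}+\tau$. Now (2) and (14) give (a).

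**Part (b).** Take $\tau'=\max\{\tau,\delta T\}$. Then $\kappa_j\le j\le\log_2(1/\delta)\le2\lambda$. Moreover,
$$m\log\Big(1+\sqrt{\frac D{m\delta}}\Big)\le3\tau'\log\Big(1+\sqrt{\frac D{\tau'\delta}}\Big)\le3\tau\log\Big(1+\sqrt{\frac D{\tau\delta}}\Big)+3\sqrt{TD}.$$
The last step uses $\log(1+x)\le x$ when $\tau'=\delta T$. Now (3), (14) and $\Delta\le L$ give (b). ∎

## Appendix E: Proof of Theorem 4

We construct a family with three parameters, compute its divergence and regret, and then specialize the parameters.

**Choices of $P$ and $Q$.** Let $N\in[T]$ and $\varphi,\beta\in(0,1]$. Let $A_1,\dots,A_N$ be a binary chain with $A_1\sim\mathrm{Ber}(\varphi)$. At each step, it keeps its value with probability $2^{-1/\tau}$ and is otherwise redrawn from $\mathrm{Ber}(\varphi)$. Independently, let $\zeta_1,\dots,\zeta_N$ be i.i.d. signs with mean $\beta$.

For $\theta\in\{-1,1\}^N$, let $P_\theta$ be the law of
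$$Z_t=A_t\theta_t\zeta_t\quad(t\le N),\qquad Z_t=0\quad(t>N).$$
Let $Q$ be the corresponding law with fair signs $\zeta_t$. It does not depend on $\theta$.

Since $A_t=|Z_t|$, each $P_\theta$ is a first-order Markov chain. If $s+k\tau\le N$, a redraw occurs in $(s,s+k\tau]$ with probability $1-2^{-k}$, independently of $Z_{1:s}$. Given such a redraw and $Z_{1:s}$, the segment $Z_{s+k\tau:T}$ has its unconditional law. If $s+k\tau>N$, that segment is deterministic. Thus $P_\theta$ is strongly $\tau$-forgetful. Its divergence is
$$D(P_\theta\|Q)=N\varphi\,D\big(\mathrm{Ber}(\tfrac{1+\beta}2)\,\|\,\mathrm{Ber}(\tfrac12)\big)\le N\varphi\beta^2.\tag{15}$$

**Computation of regret.** For $t\le N$, the unique optimal prediction is $\theta_t$. For $t>N$, both predictions have the same loss. With $\chi_t=\mathbf 1\{B_t\ne\theta_t\}$, we get
$$T\Delta=\sum_{t\le N}A_t\chi_t\zeta_t.$$

Draw $\theta$ uniformly. Given $A$, $\zeta$ and the learner's internal randomness, $B_t$ depends only on $\theta_{1:t-1}$. Hence the $\chi_t$ are i.i.d. fair bits, independent of $(A,\zeta)$.

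Put $\Sigma=\sum_{t\le N}\chi_t\zeta_t$ and $E=\{A_1=\dots=A_N=1\}$. For each $x$, averaging shows that some fixed $\theta$ satisfies
$$\Pr\nolimits_\theta(T\Delta\ge x)\ge\Pr(E)\Pr(\Sigma\ge x).\tag{16}$$
Here $\Pr(E)\ge\varphi2^{-N/\tau}$, and $\Pr(E)=1$ if $\varphi=1$.

The variable $\Sigma$ has the law of $\frac12\sum_{t\le N}(\zeta_t+\zeta_t')$, where the $\zeta'_t$ are independent fair signs. By (5) and symmetry,
$$\Pr(\Sigma\ge N\beta/2)>1/8.\tag{17}$$

Also, $2\Sigma$ stochastically dominates a sum of $2N$ fair signs. For an integer $k\in[N]$, split these signs into $k$ groups, each of size at least $N/k$. A sum $X$ of $s$ fair signs has $\mathbb EX^2=s$ and $\mathbb EX^4\le3s^2$. The Paley–Zygmund inequality and symmetry give $\Pr(X\ge\sqrt s/2)\ge3/32$. Since the groups are independent,
$$\Pr\big(\Sigma\ge\sqrt{Nk}/4\big)>16^{-k}.\tag{18}$$

**Choice of parameters.** Call $x$ *attained* if some choice of $(N,\varphi,\beta)$ makes the right-hand side of (15) at most $d$ and that of (16) greater than $\delta$. This notion does not depend on the learner. It suffices to find an attained $x\gtrsim T\Psi(T,d,\tau,\delta)$. Put $u=d/(\tau\delta)$.

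1. Take $N=T$, $\varphi=1$ and $\beta=\min\{1,\sqrt{d/T}\}$. By (17), $x_1=\frac12\min\{T,\sqrt{Td}\}$ is attained. By (18) with $k=\min\{T,\lfloor\log_{16}(1/\delta)\rfloor\}\ge1$, so is
$$x_2=\sqrt{Tk}/4\gtrsim\min\{T,\sqrt{T\lambda}\}.$$

2. If $u\le16$, take $N=\tau$, $\varphi=16\delta$ and $\beta=\sqrt u/4$. Then $N\varphi\beta^2=d$ and $\Pr(E)\ge8\delta$. By (17), the following value is attained:
$$x_3=\tau\sqrt u/8\ge\tfrac18\,\tau\log(1+\sqrt u).$$

3. If $u>16$, let
$$k=\min\{\lfloor T/\tau\rfloor,\ \lfloor\log_{16}u\rfloor,\ \lfloor\log_{16}(1/\delta)\rfloor\}\ge1.$$
Take $N=k\tau$, $\beta=1$ and $\varphi=8\cdot2^k\delta\le16^k\delta\le1$. Then $N\varphi\le16^k\tau\delta\le d$ and $\Pr(E)\ge8\delta$. By (17), the following value is attained:
$$x_3=k\tau/2\gtrsim\min\{T,\ \tau\log(1+\sqrt u),\ \tau\log(1/\delta)\}.$$

In the last case, $\tau\log(1+\sqrt u)\le\tau\log u\le\tau\log(1/\delta)+d$. Also, $\min\{T,d\}\le2x_1$. Thus, for every $u$,
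$$\min\{T,\tau\log(1+\sqrt u)\}\lesssim x_1+x_3.$$
Consequently $T\Psi(T,d,\tau,\delta)\lesssim\max\{x_1,x_2,x_3\}$. Choose the $Q$ associated with the largest of the three values. ∎

## Appendix F: Detailed argument for Remark 2

Let $T\ge2$, $d>0$ and $\delta\le1/16$. Put $\beta=\min\{1,\sqrt{d/(8T\delta)}\}$. Take independent variables $A\sim\mathrm{Ber}(8\delta)$, signs $\zeta_t$ with mean $\beta$, and vectors $X_1,\dots,X_T$ uniform on $\{-1,1\}^T$. With $\odot$ denoting the coordinatewise product, let $P_\theta$ be the law of
$$Z_1=AX_1,\qquad Z_t=\big(X_{t-1}\odot X_t,\ \theta_t\zeta_tX_{t-1}(t)\big)\quad(t\ge2).$$
Let $Q$ be the same law with fair signs $\zeta_t$. The learner predicts the second component under classification loss, and the first round has zero loss.

The segments $Z_{1:s}$ and $Z_{s+2:T}$ are independent, so (F3) holds with $\tau=2$.

On $\{A=0\}$, the unobserved coordinates of $X_1$ make the second components i.i.d. fair signs given the first components. Hence $P_\theta$ and $Q$ agree on this event. On $\{A=1\}$, the vector $X_{t-1}$ can be computed from $Z_{1:t-1}$. It follows that $D(P_\theta\|Q)\le8\delta T\beta^2\le d$, and that the optimal prediction on $\{A=1\}$ is $\theta_tX_{t-1}(t)$.

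The argument for (16) and (17) now applies with $E=\{A=1\}$ and $N=T-1$. For every learner, some $\theta$ therefore satisfies $\Pr_\theta(\Delta\ge\beta/4)>\delta$. ∎
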